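# Demographic Parity Constrained Regression for Almost Every Regression Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under demographic parity, the best regressor is the regression function followed by a transport map to a Wasserstein barycenter. Existing nonparametric optimality results assume that these maps, or the laws they transport, are regular. We ask what is true for a typical regression function, obtained by adding a small random linear function to an arbitrary Lipschitz one. The answer depends on the number $d$ of features. For $d\ge3$, the derivatives of the maps almost surely have moments of every order below $d$, and this order is sharp. Post-processing then turns any conventional guarantee in $L^q$, $q>2d/(d-2)$, into a fair guarantee in $L^2$ at the same rate. For $d\le2$, fair regression is strictly harder. On Hölder classes of smoothness above two, the typical fair minimax error exceeds the conventional one by exactly a logarithm when $d=2$, and by a power of the sample size when $d=1$. The main tool is a projection theorem that controls densities in the tails.

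## 1 Introduction

Demographic parity asks that a regressor's predictions have the same distribution in every social group. For the squared loss, the best such regressor composes each group's regression function with a one-dimensional optimal transport map (Chzhen et al., 2020; Le Gouic et al., 2020). This suggests fitting a conventional regressor first and adjusting its outputs afterwards.

Fukuchi (2025) gave a meta-theorem for this approach, bounding the fair minimax error by the conventional one plus a cost of estimating the maps. It assumes that the maps are bi-Lipschitz and lie in a class of controlled complexity. Its main example pairs a smoothness class for the regression functions with a separately chosen class for the maps.

The maps, however, are determined by the regression functions and the feature laws. A quadratic function in one group and a linear function in another already produce a map with a square-root singularity. Nor can the assumption simply be deleted: over a Hölder ball, the fair minimax error does not even tend to zero. This leaves a natural question.

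> How regular are the transport maps of a *typical* regression function, and is that enough to make fair regression as easy as conventional regression?

**Our contributions**

(**Regularity of typical transport maps**) For $d\ge3$ and almost every linear perturbation of any Lipschitz regression functions, the slope of each map at tail probability $u$ is at most of order $u^{-1/d}$, up to logarithms. The exponent is sharp.

(**A meta-theorem without assumptions on the maps**) For the same instances, we bound the error of post-processing by the $L^q$ error of an arbitrary conventional algorithm. We find the admissible exponents up to the boundary case.

(**The critical dimension**) We determine the typical fair minimax error over Hölder classes up to constants. For smoothness above two, it matches the conventional error if and only if $d\ge3$.

(**A projection theorem for tails**) Let $X\in\mathbb R^d$ have a bounded density, $d\ge3$, and let $Z$ be any random variable. For almost every $a$, the density of $Z+a\cdot X$ at tail probability $u$ is at most of order $u^{1-2/d}$, up to logarithms.

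Proofs omitted from the main text are in Appendix A.

**Notations.** We write $[M]=\{1,\dots,M\}$, and $u_*=u\wedge(1-u)$ for $u\in[0,1]$. The Lebesgue measure of a set $V$ is $|V|$, and $W_q$ is the usual $q$-Wasserstein distance. For a random variable, $\|\cdot\|_q$ is the $L^q$ norm. A function attached to group $s$ is identified with its value at a fresh feature vector from that group. Its norm thus averages over that vector, the samples, and any randomization of the algorithm. Constants $c,C>0$ may change from line to line and never depend on sample sizes.

## 2 Problem Setup and Preliminaries

### 2.1 Fair Regression Problems

There are $M\ge2$ groups with known weights $w_s>0$ summing to one. An *instance* $\mu$ specifies the law of $(X^{(s)},Y^{(s)})\in[0,1]^d\times\mathbb R$ for each $s\in[M]$. Let $f_s(x)=\mathbb E[Y^{(s)}\mid X^{(s)}=x]$, and let $F_s$ and $Q_s$ be the distribution and quantile functions of $f_s(X^{(s)})$.

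The fair Bayes-optimal regressor $(\bar f_s)_s$ minimizes $\sum_sw_s\|g_s-f_s\|_2^2$ among all $(g_s)_s$ for which the law of $g_s(X^{(s)})$ does not depend on $s$. If each $F_s$ has a density $p_s$, then by Chzhen et al. (2020, Theorem 2.3),
$$
\bar f_s=\vartheta_s\circ f_s,\qquad \vartheta_s=\bar Q\circ F_s,\qquad \bar Q=\sum_{t\in[M]}w_tQ_t. \tag{1}
$$
Here $\vartheta_s$ is the optimal transport map to the barycenter. We call $U_s=F_s\circ f_s$ the *rank*. The error of an estimator $\bar f_n$ is
$$
\mathrm{Err}(\bar f_n,\mu)=\sum_sw_s\|\bar f_{n,s}-\bar f_s\|_2^2 .
$$

### 2.2 Tilts and Typical Instances

Fix $\sigma>0$, which may be arbitrarily small. A *tilt* is a tuple $a=(a_s)_s$ of vectors in $[-\sigma,\sigma]^d$. The instance $\mu^a$ replaces $Y^{(s)}$ by $Y^{(s)}+a_s\cdot X^{(s)}$. We write $\mathbb P_a$ for the uniform distribution on tilts.

As in smoothed analysis (Spielman and Teng, 2004), an adversary chooses $\mu$ and chance chooses $a$. The learner observes data from $\mu^a$ and is judged against the fair Bayes-optimal regressor of $\mu^a$. The *typical fair minimax error* of a model $\mathcal P$ discards a fraction $\delta$ of the tilts:
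$$
\bar{\mathcal E}^{\sigma,\delta}_n(\mathcal P)=\inf_{\bar f_n}\ \sup_{\mu\in\mathcal P}\ \inf\big\{e\ge0:\ \mathbb P_a\{\mathrm{Err}(\bar f_n,\mu^a)>e\}\le\delta\big\}.
$$
Our results do not depend on whether the first infimum is restricted to fair algorithms. The upper bounds use a fair algorithm, and the lower bounds hold for all algorithms, even those that are told $a$.

For Lipschitz $f_s$, formula (1) applies to almost every tilt. Indeed, the sets $\{\nabla f_s=-a_s\}$ are disjoint, so all but countably many are null. The coarea formula then provides a density.

## 3 Main Result

**Assumption 1.** Each $X^{(s)}$ has a density on $[0,1]^d$ with values in $[1/B,B]$, and each $f_s$ is $L$-Lipschitz.

Our sharpness statements use a *reference instance* $\mu^\circ$. Its features are uniform, and with $z$ the center of the cube and $\lambda\ge2\sigma$,
$$
f_1(x)=\lambda|x-z|^2,\qquad f_s(x)=\lambda(x_1+\dots+x_d)\quad(s\ge2). \tag{2}
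$$

**Theorem 1 (Typical transport maps).** *Let $d\ge3$ and $\delta\in(0,1)$, and let $\mu$ satisfy Assumption 1. With $\mathbb P_a$-probability at least $1-\delta$, every map $\vartheta_s$ of $\mu^a$ is locally Lipschitz on $\{0<F_s<1\}$, and almost everywhere on this set*
$$
w_s\le\vartheta_s'(t)\le K\,u^{-1/d}\ln^{2d}(e/u),\qquad u=F_s(t)_*,
$$
*where $K=C_{d,B}(1+L/\sigma)(M/\delta)^d$. In particular, for almost every tilt, $\|\vartheta_s'\circ f_s\|_k<\infty$ for all $k<d$. For every tilt of $\mu^\circ$, $\|\vartheta_1'\circ f_1\|_d=\infty$.*

**Meta-theorem.** Let group $s$ have $3n_s$ observations. Let $\bar f_n$ be the output of the post-processing in Algorithm 1 (Section 4), applied to conventional estimators $f_{n,s}$.

**Theorem 2.** *Let $d\ge3$, $1\le r\le2\le q<\infty$ and $\rho\in[1/2,1]$ satisfy*
$$
\rho\Big(\frac1q+\frac2d\Big)<\frac1r+\frac1d. \tag{3}
$$
*There is a constant $K=K(d,B,L,M,\sigma,\delta,q,r,\rho)$ with the following property. Let $\mu$ satisfy Assumption 1. With $\mathbb P_a$-probability at least $1-\delta$, the instance $\mu^a$ satisfies*
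$$
\sum_sw_s\|\bar f_{n,s}-\bar f_s\|_r^2\le K\sum_sw_s\Big(\|f_{n,s}-f_s\|_q^{2\rho}+\frac1{n_s}\Big), \tag{4}
$$
*simultaneously for all sample sizes and all conventional estimators with $\max_s\|f_{n,s}-f_s\|_q\le1$.*

*If (3) is strictly reversed, then for almost every tilt of $\mu^\circ$ no finite $K$ makes (4) true.*

These theorems have the following consequences.

1. Take $r=2$, $\rho=1$ and $q>2d/(d-2)$. Up to a constant and a parametric term, the typical fair minimax error is at most the conventional squared $L^q$ minimax error of the tilted model. No hypothesis on the maps is needed.
2. If only a mean squared error bound $\mathcal E_n$ is available, the fair error is $O(\mathcal E_n^\rho+\sum_sw_s/n_s)$ for every $\rho<(d+2)/(d+4)$. No larger threshold works for all conventional estimators.
3. The choice $r=1$, $q=2$, $\rho=1$ is admissible for every $d\ge3$. For typical instances, this gives the $L^1$ guarantee of Chzhen et al. (2020) without their bounds on $p_s$ or their sub-Gaussian condition on the estimator.
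4. The earlier hypotheses do not cover typical instances. The Lipschitz condition of Fukuchi (2025) fails for every tilt of $\mu^\circ$. By Theorem 8 below, a positive lower bound on $p_s$ fails for almost every tilt of *every* instance satisfying Assumption 1 with $d\ge3$.

**Illustrative Example.** Let $\mathcal P_\beta$ consist of the instances with feature densities in $[1/B,B]$, standard Gaussian noise, and regression functions of $\beta$-Hölder norm at most $R$. Give every group $3n$ observations. The conventional minimax error is of order $n^{-2\beta/(2\beta+d)}$.

The worst-case fair error over $\mathcal P_\beta$ is bounded away from zero. To see this, replace $f_1$ in (2) by $\pm\epsilon x_1$. As $\epsilon\to0$, the two instances become indistinguishable, while their ranks remain $x_1$ and $1-x_1$. The typical error behaves differently.

**Theorem 3 (Critical dimension).** *There is $\sigma_0>0$ such that, for fixed $\sigma\in(0,\sigma_0]$ and $\delta\in(0,1/8]$, as $n\to\infty$,*
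$$
\bar{\mathcal E}^{\sigma,\delta}_n(\mathcal P_\beta)\asymp
\begin{cases}
n^{-(2\beta-1)/(2\beta+1)}, & d=1,\ \beta>2,\\[2pt]
n^{-2\beta/(2\beta+2)}\ln n, & d=2,\ \beta>2,\\[2pt]
n^{-2\beta/(2\beta+d)}, & d\ge3,\ \beta\ge1.
\end{cases}
$$
*Algorithm 1 attains all three rates.*

The threshold has a simple explanation. At distance $\ell$ from the minimizer of $f_1$ in (2), the map magnifies errors by $1/\ell$. The square of this factor is locally integrable exactly when $d\ge3$. Theorem 1 shows that, typically, no Lipschitz function behaves worse than this quadratic, up to logarithms.

## 4 Optimal Algorithm and Upper Bound

We use the rank-based procedure of Chzhen et al. (2020) and Chzhen and Schreuder (2022), with a different rule for ties.

**Algorithm 1.** Split the sample of group $s$ into three parts of size $n_s$.

1. Compute conventional estimators $f_{n,s}$ from the first parts.
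2. Let $Q_{n,s}$ be the empirical quantile function of $f_{n,s}$ on the second part, and set $\bar Q_n=\sum_sw_sQ_{n,s}$.
3. Given $x$ from group $s$, let $N_s(x)$ count the points of the third part at which $f_{n,s}$ is smaller than $f_{n,s}(x)$. Break ties by independent uniform labels attached to these points and to $x$.
4. Draw $\zeta$ uniformly from $[0,1]$, set $V_s(x)=(N_s(x)+\zeta)/(n_s+1)$, and output $\bar f_{n,s}(x)=\bar Q_n(V_s(x))$.

By exchangeability, $V_s(X^{(s)})$ is uniform given the first two parts. Hence, on every instance, the predictions have the same law in all groups when the probability includes the samples. Whenever the error tends to zero, the output also converges to the strictly fair regressor $\bar f$.

**Reduction to ranks.** The next two results hold in every dimension. Define
$$
\Phi(u)=\Lambda\int_0^uy_*^{1/d-1}\,dy,\qquad \Lambda=C_dB^2(L+\sigma\sqrt d).
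$$

**Lemma 4.** *For a suitable $C_d$, every tilt of an instance satisfying Assumption 1 obeys $|Q_s(u)-Q_s(v)|\le|\Phi(u)-\Phi(v)|$ for all $u,v\in(0,1)$ and all $s$.*

Given the first parts, let $\hat F_s$ be the distribution function of $f_{n,s}(X^{(s)})$. For a point $x$ with tie-breaking label $\xi$, put
$$
\hat U_s(x)=(1-\xi)\,\hat F_s(f_{n,s}(x)-)+\xi\,\hat F_s(f_{n,s}(x)).
$$
This is the population rank induced by $f_{n,s}$. It is uniform given the first parts.

**Proposition 5.** *In the setting of Lemma 4, suppose every $F_s$ has a density. For $1\le r\le2$,*
$$
\|\bar f_{n,s}-\bar f_s\|_r\le\|\Phi(\hat U_s)-\Phi(U_s)\|_r+\Lambda\sqrt{\frac{2d}{n_s}}+\sum_tw_t\Big(\|f_{n,t}-f_t\|_2+\Lambda\sqrt{\frac{2d}{n_t}}\Big).
$$

It remains to bound the first term. For $d\ge3$, we use decay of the density in the tails.

**Proposition 6.** *Let $d,q,r,\rho$ be as in Theorem 2, and let $\theta\in(2/d,1)$ satisfy $\rho(1/q+\theta)<1/r+1/d$. If $p_s\le K_0(F_s)_*^{1-\theta}$, then*
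$$
\|\Phi(\hat U_s)-\Phi(U_s)\|_r\le C\Lambda K_0^\rho\,\|f_{n,s}-f_s\|_q^\rho ,
$$
*where $C$ depends only on $d,q,r,\rho,\theta$.*

For $d\le2$, we study the critical points directly.

**Proposition 7.** *Let $d\le2$, $\beta>2$ and $h=1/\lceil n^{1/(2\beta+d)}\rceil$. There is a conventional estimator such that, for every $\mu\in\mathcal P_\beta$, the following holds for $\mu^a$ with $\mathbb P_a$-probability at least $1-\delta$. For all $s$ and $n\ge2$, we have $\|f_{n,s}-f_s\|_2\le Ch^\beta$ and*
$$
\|\Phi(\hat U_s)-\Phi(U_s)\|_2^2\le
\begin{cases}Ch^{2\beta-1},&d=1,\\ Ch^{2\beta}\ln(1/h),&d=2.\end{cases}
$$
*The constant $C$ does not depend on $\mu$.*

**Remark (Limitations).** The guarantees hold with high probability over the tilt, and we have not optimized their dependence on $\delta$. We do not settle equality in (3), or the rates for $d\le2$ and $\beta\le2$. The sharpness in Theorem 2 concerns arbitrary conventional estimators, so a particular estimator may do better.

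## 5 Regularity of Transport Maps in the Wasserstein Barycenter

By (1) and Lemma 4, $\vartheta_s'\le\Lambda\,p_s\,(F_s)_*^{1/d-1}$. A uniform bound on $p_s$ does not make the right side square integrable, so we need the density to decay in the tails.

**Setup.** Let $(Z,X)\in\mathbb R\times\mathbb R^d$ have law $P$, where $d\ge3$ and $X$ has a density bounded by $B$. Nothing is assumed about $Z$ or its dependence on $X$. In this section $a$ is a single vector, uniform on $A=[-\sigma,\sigma]^d$. Set $b=(B/|A|)^{1/d}$ and $Z_a=Z+a\cdot X$. Let $F_a$ and $Q_a$ be the distribution and quantile functions of $Z_a$ for fixed $a$.

**Theorem 8 (Projection theorem for tails).** *For almost every $a$, the variable $Z_a$ has a continuous density $p_a$. With probability at least $1-\delta$ over $a$, every $t$ with $u=F_a(t)_*>0$ satisfies*
$$
p_a(t)\le C_d\,\delta^{-d}\,b\,u^{1-2/d}\ln^{2d}(e/u).
$$

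The quadratic in (2) attains the exponent $1-2/d$.

The first ingredient is a local form of the classical Fourier argument for projections. For a Borel set $E\subset\mathbb R^{1+d}$, define
$$
S_E(a)=\frac1{2\pi}\int_{\mathbb R}\big|\mathbb E\big[\mathbf 1_E(Z,X)\,e^{i\xi Z_a}\big]\big|\,d\xi .
$$
When $S_E(a)$ is finite, Fourier inversion shows that the measure $J\mapsto P\{Z_a\in J,\ (Z,X)\in E\}$ has a continuous density bounded by $S_E(a)$.

**Lemma 9.** *For every Borel set $V\subset\mathbb R^d$ of finite volume,*
$$
\int_VS_E(a)\,da\le\frac{2d}{d-2}\,B^{1/d}\big(P(E)\,|V|\big)^{1-1/d}.
$$

The difficulty is that the tail event of $Z_a$ moves with $a$, whereas Lemma 9 needs a fixed set $E$. The second ingredient overcomes this.

**Lemma 10.** *For every integer $N\ge2$ and every $K>1$,*
$$
\mathbb P_a\Big\{\sup_{t<Q_a(1/N)}p_a(t)>K\,b\,N^{2/d-1}\Big\}\le C_dK^{-1/d}.
$$

**Proof sketch.** Draw $N$ auxiliary copies of $(Z,X)$, and partition $A$ according to which copy minimizes $Z+a\cdot X$. The cells are convex. Convexity implies that, over most of a cell, the events of falling below this minimum fit inside one set, whose probability is of order $1/N$ on average. Lemma 9 with $P(E)\approx1/N$ and $|V|\approx|A|/N$ then bounds the density by about $bN^{2/d-1}$.

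## 6 Lower Bound

We perturb the reference instance. For $1/h\in\mathbb N$, divide $[0,1]^d$ into cubes $G_j$ of side $h$, and let $G_j'$ be the concentric cube of side $h/2$. Let $\phi_j$ be rescaled copies of one smooth function, with $0\le\phi_j\le1$, support in the interior of $G_j$, and $\phi_j=1$ on $G_j'$.

For a binary vector $\omega$ and $\tau>0$, define $\mu_\omega$ by adding $\tau\sum_j\omega_j\phi_j$ to $f_1$ in (2). The bumps cover the whole cube because the adversary does not know the tilt. After tilting, the quadratic part is minimized at $z_a=z-a_1/(2\lambda)\in[1/4,3/4]^d$.

**Lemma 11.** *There are constants $c,C_1,\ell_0>0$ such that the following holds for almost every tilt. Let $\omega,\omega'$ differ only in coordinate $j$, and let $\bar f_1,\bar f_1^+$ be the fair Bayes-optimal regressors of group 1 under $\mu_\omega^a,\mu_{\omega'}^a$. For $x\in G_j'$:*

1. *$|\bar f_1^+(x)-\bar f_1(x)|\ge w_1\tau$.*
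2. *If $\tau\le h^2$ and $C_1h\le|x-z_a|\le\ell_0$, then $|\bar f_1^+(x)-\bar f_1(x)|\ge c\tau/|x-z_a|$.*

Assouad's method converts part 2 into an error of order $\tau^2\int_h^{\ell_0}\ell^{d-3}\,d\ell$. This gives the three regimes of Theorem 3. A single bump near $z_a$ gives the sharpness in Theorem 2.

## 7 Related Work: Fair Regression and Generic Projections

Fukuchi (2025) is the closest work. It allows an arbitrary feature space and needs only an $L^2$ guarantee, but it assumes regularity of the maps. Chzhen et al. (2020) obtain the conventional rate in $L^1$ when the densities $p_s$ are bounded above and below, and Chzhen and Schreuder (2022) refine that procedure. Feng et al. (2026) treat general losses, assuming bounded $p_s$ and a common quantile function with at least two bounded derivatives. For the squared loss, Theorem 8 shows that $\bar Q$ is almost surely not even Lipschitz in our setting with $d\ge3$. Minimax rates in Gaussian linear models, where the maps are affine, are due to Chzhen and Schreuder (2022) and Fukuchi and Sakuma (2023). We know of no earlier study of typical instances in this problem, or of the threshold at $d=3$.

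Our notion of a typical instance comes from smoothed analysis (Spielman and Teng, 2004) and prevalence (Hunt et al., 1992). Densities of generic projections go back to Marstrand (1954), and the Fourier method to Kaufman (1968). Their continuity above dimension two is classical (Falconer, 1980; Oberlin and Stein, 1982; Peres and Schlag, 2000), so the first sentence of Theorem 8 is not new. To our knowledge, the decay in the tails is new. Its proof borrows from Clarkson and Shor (1989) the idea of studying low levels of an arrangement through the lower envelope of a random sample. The density singularities caused by critical points, which appear in the proof of Proposition 7, were described by Van Hove (1953).

## 8 Conclusion

The transport maps of a typical regression function need not be Lipschitz, but with at least three features their singularities obey a universal bound. That bound lets post-processing carry conventional $L^q$ rates over to fair regression. With one or two features, critical points make fair regression strictly harder than conventional regression, for every algorithm.

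## A Missing Proofs

### A.1 Proofs for Section 5

**Proof of Lemma 9.** We may assume that $m=P(E)$ and $|V|$ are positive. Let $p_X$ be the density of $X$, and put
$$
g_\xi(x)=p_X(x)\,\mathbb E[\mathbf 1_Ee^{i\xi Z}\mid X=x],\qquad \varphi(a,\xi)=\mathbb E[\mathbf 1_Ee^{i\xi Z_a}]=\int e^{i\xi a\cdot x}g_\xi(x)\,dx .
$$
Since $|g_\xi|\le B$ and $\int|g_\xi|\le m$, Plancherel's theorem gives $\int_{\mathbb R^d}|\varphi(a,\xi)|^2da\le(2\pi/|\xi|)^dBm$. Together with $|\varphi|\le m$ and the Cauchy–Schwarz inequality, this yields
$$
\int_V|\varphi(a,\xi)|\,da\le m|V|\min\{1,(\xi_0/|\xi|)^{d/2}\},\qquad \xi_0=2\pi\Big(\frac B{m|V|}\Big)^{1/d}.
$$
The minimum integrates over $\xi\in\mathbb R$ to $2\xi_0d/(d-2)$. Dividing by $2\pi$ proves the claim. ∎

Taking $E=\mathbb R^{1+d}$ and $V=A$ shows that a continuous density $p_a$ exists for almost every $a$.

**Proof of Lemma 10.** *Step 1: a random partition.* Draw $(Z_i,X_i)_{i\le N}$ i.i.d. from $P$, independently of $a$. Define
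$$
T(a)=\min_i(Z_i+a\cdot X_i),\qquad A_i=\{a\in A:\ Z_i+a\cdot X_i=T(a)\}.
$$
The $A_i$ are convex polytopes. The $X_i$ are almost surely distinct, so the $A_i$ partition $A$ up to a null set. Discard those of volume zero.

Let $\eta=K^{-1/d}$, let $c_i$ be the centroid of $A_i$, and set $A_i'=(1-\eta)A_i+\eta c_i\subset A_i$. The sets $A_i'$ cover a fraction $(1-\eta)^d\ge1-d\eta$ of $A$. Define the open sets
$$
E_i=\{(z,x):\ z+a\cdot x<T(a)\text{ for some }a\in A_i'\}.
$$

*Step 2: the sets $E_i$ are small.* Fix $(z,x)\in E_i$ with witness $a=(1-\eta)v+\eta c_i$, where $v\in A_i$. The convex body $W=(1-\eta)v+\eta A_i$ lies in $A_i$, has volume $\eta^d|A_i|$, and has centroid $a$.

On $A_i$, the function $a'\mapsto z+a'\cdot x-T(a')$ is affine, and it is negative at $a$. By Grünbaum (1960), a closed half-space containing the centroid of a convex body contains at least a fraction $1/e$ of its volume. Applying this to $W$ gives
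$$
\big|\{a'\in A_i:\ z+a'\cdot x<T(a')\}\big|\ge e^{-1}\eta^d|A_i|.
$$
Let $D(a')=P\{(z,x):z+a'\cdot x<T(a')\}$. Integrating the last display over $(z,x)\in E_i$ gives
$$
P(E_i)\,|A_i|\le e\,\eta^{-d}\int_{A_i}D(a')\,da'.
$$
For fixed $a'$, $\mathbb E D(a')$ is the probability that a given one of $N+1$ i.i.d. variables is their strict minimum. This is at most $1/N$. Hence
$$
\mathbb E\sum_iP(E_i)|A_i|\le e\,\eta^{-d}|A|/N .
$$

*Step 3: the Fourier bound on each cell.* Put $S(a)=S_{E_i}(a)$ for $a\in A_i$. Lemma 9, Hölder's inequality over the at most $N$ cells, and Jensen's inequality give
$$
\frac1{|A|}\,\mathbb E\int_AS(a)\,da\le\frac{C_dB^{1/d}}{|A|}\,N^{1/d}\Big(\frac{e\,\eta^{-d}|A|}N\Big)^{1-1/d}\le C_d\,b\,\eta^{1-d}N^{2/d-1}.
$$

*Step 4: removing the auxiliary sample.* Let $H\subset A$ be the event in the statement. It does not depend on the auxiliary sample. For each $a$, the event $T(a)\ge Q_a(1/N)$ has probability at least $(1-1/N)^N\ge1/4$.

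Suppose this event occurs and $a\in A_i'$. Then $\{Z_a<Q_a(1/N)\}\subset E_i$, so $p_a(t)\le S(a)$ for all $t<Q_a(1/N)$. Taking probabilities over both $a$ and the sample, and using Markov's inequality,
$$
\tfrac14\mathbb P_a(H)\le\mathbb P\Big\{a\notin\bigcup_iA_i'\Big\}+\mathbb P\{S(a)>KbN^{2/d-1}\}\le d\eta+C_d\eta^{1-d}/K .
$$
The right side equals $(d+C_d)K^{-1/d}$. ∎

**Proof of Theorem 8.** For $j\ge1$, apply Lemma 10 with $N=2^j$ and $K_j=(C_d'j^2/\delta)^d$, both to $(Z,X)$ and to $(-Z,-X)$. For $C_d'$ large, the exceptional probabilities sum to at most $\delta$.

Take $a$ outside the exceptional sets. If $2^{-j-1}\le F_a(t)<2^{-j}$, then $t<Q_a(2^{-j})$, so $p_a(t)\le K_jb\,2^{-j(1-2/d)}$. This is the required bound when $F_a(t)<1/2$, and the case $F_a(t)>1/2$ is symmetric. If $F_a(t)=1/2$, then either $p_a(t)=0$ or the bound follows by continuity from the left. ∎

### A.2 Proofs for Section 4

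**Proof of Lemma 4.** Drop the index $s$, and let $f$ be the tilted function, with Lipschitz constant $L'=L+\sigma\sqrt d$. The relative isoperimetric inequality states that a set $E\subset(0,1)^d$ has perimeter at least $c_d|E|_*^{1-1/d}$ inside the cube when $0<|E|<1$. With the coarea formula, it gives, for $t<t'$ in $\{0<F<1\}$,
$$
BL'\big(F(t')-F(t)\big)\ge\int_{\{t<f<t'\}}|\nabla f|\ge c_d\int_t^{t'}\big(F(y)_*/B\big)^{1-1/d}dy .
$$
Thus, with $C_d=1/c_d$, the nondecreasing function $\Phi\circ F$ has derivative at least one almost everywhere on $\{0<F<1\}$. For $u<v$, we have $u\le F\le v$ on $(Q(u),Q(v))$. Integrating over this interval gives $Q(v)-Q(u)\le\Phi(v)-\Phi(u)$. ∎

**Proof of Proposition 5.** Let $\nu$ be a law on $\mathbb R$ with distribution function $F$ and density $p$, and let $\nu_m$ be the empirical measure of $m$ draws from it. Bobkov and Ledoux (2019, Theorem 5.1) prove
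$$
\mathbb EW_2^2(\nu_m,\nu)\le\frac2{m+1}\int\frac{F(1-F)}p .
$$
Take $\nu$ to be the image of the uniform law under $\Phi$. The integral equals $\int_0^1u(1-u)\Phi'(u)^2du\le d\Lambda^2$, so
$$
\mathbb EW_2^2(\nu_m,\nu)\le2d\Lambda^2/m. \tag{5}
$$
By Lemma 4, the law of $f_t(X^{(t)})$ is a 1-Lipschitz image of $\nu$, so it also satisfies (5). Now decompose
$$
\bar f_{n,s}-\bar f_s=\big[\bar Q_n(V_s)-\bar Q(V_s)\big]+\big[\bar Q(V_s)-\bar Q(\hat U_s)\big]+\big[\bar Q(\hat U_s)-\bar Q(U_s)\big].
$$

*First term.* Since $V_s$ is uniform given $\bar Q_n$, its $L^2$ norm is at most $\sum_tw_t(\mathbb E\int_0^1|Q_{n,t}-Q_t|^2)^{1/2}$. Each integral is a squared $W_2$ distance. Insert the empirical law of $f_t$ on the second part and use (5). This bounds the $t$-th square root by $\|f_{n,t}-f_t\|_2+\Lambda\sqrt{2d/n_t}$.

*Second term.* By Lemma 4, it is at most $|\Phi(V_s)-\Phi(\hat U_s)|$ in absolute value. The values of $\hat U_s$ at the test point and on the third part are $n_s+1$ i.i.d. uniform variables, almost surely ordered as in step 3. When the test value is the $k$-th smallest, $V_s$ is uniform on $[(k-1)/(n_s+1),k/(n_s+1)]$. By exchangeability,
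$$
\|\Phi(V_s)-\Phi(\hat U_s)\|_2^2=\mathbb EW_2^2(\nu_{n_s+1},\nu),
$$
and (5) applies.

*Third term.* By Lemma 4, it is at most $|\Phi(\hat U_s)-\Phi(U_s)|$ in absolute value. ∎

**Proof of Proposition 6.** The hypothesis on $p_s$ and a change of variables give, for $u<v$,
$$
\int_u^vy_*^{\theta-1}dy\le K_0\big(Q_s(v)-Q_s(u)\big).
$$
Put $\gamma=\rho\theta-1/d$, which is positive because $\rho\ge1/2$. Then
$$
y_*^{1/d-1}=(y_*^{\theta-1})^\rho\,y_*^{-\gamma-(1-\rho)},
$$
and $y_*\ge u_*\wedge v_*$ on $[u,v]$. Hölder's inequality with exponents $1/\rho$ and $1/(1-\rho)$ therefore yields
$$
|\Phi(u)-\Phi(v)|\le C\Lambda K_0^\rho\,(u_*^{-\gamma}+v_*^{-\gamma})\,|Q_s(u)-Q_s(v)|^\rho. \tag{6}
$$

Let $\hat Q_s$ be the quantile function of $\hat F_s$. Almost surely $\hat Q_s(\hat U_s)=f_{n,s}$ and $Q_s(U_s)=f_s$. Given the first parts, the $L^q$ norm of $Q_s(\hat U_s)-\hat Q_s(\hat U_s)$ is the $W_q$ distance between the laws of $f_s$ and $f_{n,s}$. This is at most the $L^q$ distance between the two functions. Hence
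$$
\|Q_s(\hat U_s)-Q_s(U_s)\|_q\le2\|f_{n,s}-f_s\|_q .
$$

Define $k$ by $1/k=1/r-\rho/q$. The condition on $\theta$ says that $\gamma<1/k$. Since $U_s$ and $\hat U_s$ are uniform, $(U_s)_*^{-\gamma}$ and $(\hat U_s)_*^{-\gamma}$ have finite $L^k$ norms. Substitute $(u,v)=(U_s,\hat U_s)$ in (6) and apply Hölder's inequality with exponents $k$ and $q/\rho$. ∎

**A conventional estimator.** We record a standard bound. Let $\beta\ge1$ and $h=1/\lceil n^{1/(2\beta+d)}\rceil$. There is an estimator whose error $e=f_n-f$ satisfies, for every $k<\infty$ and uniformly over tilts of $\mathcal P_\beta$,
$$
\sup_x\|e(x)\|_k\le C_kh^\beta,\qquad\text{and, if }\beta>1,\qquad\sup_x\|\nabla e(x)\|_k\le C_kh^{\beta-1}. \tag{7}
$$

To construct it, cover $[0,1]^d$ by subcubes of side $2h$ with bounded overlap. Take a subordinate smooth partition of unity with gradients $O(1/h)$. On each subcube, fit a polynomial of degree $\lceil\beta\rceil-1$ by least squares in the rescaled monomial basis. Return zero instead if the Gram matrix has an eigenvalue below $cnh^d$. Glue the fits with the partition of unity.

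For small $c$, Bernstein's inequality shows that the eigenvalue condition fails with probability at most $Ce^{-c'nh^d}$, where $nh^d\asymp h^{-2\beta}$. Otherwise, the fitted coefficients differ from the Taylor coefficients by two terms. One is conditionally Gaussian with covariance $O(h^{2\beta})$. The other has norm $O(h^\beta\sqrt{N/(nh^d)})$, where $N$ is the binomial number of observations in the subcube. Taking moments gives (7).

**Proof of Proposition 7.** *Step 1: uniform nondegeneracy.* Let $\mathcal O\subset C^2([0,1]^d)$ be the open set of functions whose gradient does not vanish on the boundary and whose critical points are nondegenerate, with distinct values. Write $f^a(x)=f(x)+a\cdot x$.

For $f\in C^2$, the set of $a$ for which $f^a$ has a boundary or degenerate critical point is closed. It is null by Sard's theorem for $\nabla f$, and because $\nabla f$ maps the boundary to a null set. Off this set, the critical points $z_j(a)$ are locally $C^1$ functions of $a$, and the $j$-th critical value has gradient $z_j(a)$ in $a$. Two critical values therefore coincide only on a null set. So $f^a\in\mathcal O$ for almost every $a$.

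The functions $f\mapsto\mathbb P_a\{\operatorname{dist}_{C^2}(f^a,\mathcal O^c)\le1/k\}$ are upper semicontinuous and decrease to zero as $k\to\infty$. Since $\beta>2$, the Hölder ball is compact in $C^2$, and Dini's theorem makes the convergence uniform on it. Hence there is a compact set $\mathcal K\subset\mathcal O$, independent of $\mu$, that contains all $M$ tilted functions with probability at least $1-\delta$.

Fix one such function $g$, with feature law $\mu_X$, rank $U$ and output density $p$. The constants below can be chosen locally uniformly in $g\in\mathcal O$, and hence uniformly on $\mathcal K$.

*Step 2: the rank error.* Put $\tau=h^\beta$ and $\psi(t)=1\wedge t^{-2}$, and write $\psi_\tau=\psi(\cdot/\tau)$. Adding $e$ to $g$ preserves the strict order of $x$ and $y$ unless $|g(x)-g(y)|\le|e(x)-e(y)|$. Thus $|\hat U(x)-U(x)|$ is at most the $\mu_X$-measure of the set of such $y$.

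By (7), $\|e(x)-e(y)\|_4\le C\tau_{xy}$, where $\tau_{xy}=\tau\,(1\wedge|x-y|/h)$. The inequalities of Minkowski and Markov give, for each $x$,
$$
\|\hat U(x)-U(x)\|_2\le CD(x),\qquad D(x)=\int\psi\Big(\frac{g(x)-g(y)}{\tau_{xy}}\Big)\mu_X(dy)\le(\psi_\tau*p)(g(x)). \tag{8}
$$

*Step 3: $d=1$.* Here $\Phi$ is linear, so it suffices to prove $\int D^2\le C\tau^2/h$. Choose small intervals $I_j$ around the critical points $z_j$ such that $|g''|\ge c$ on each and their images are separated. Outside these intervals, $|g'|\ge c$. We split the integral defining $D(x)$ into three parts.

(i) The points $y\notin\bigcup_jI_j$ contribute at most $C\tau$, since their image measure has a bounded density.

(ii) Let $y\in I_j$ and $x\notin I_j$. If $x$ lies in another $I_i$, the contribution is at most $C\tau^2$. For the remaining $x$, it is at most $(\psi_\tau*p_j)(g(x))$, where $p_j(t)\le C|t-g(z_j)|^{-1/2}$ is the density of the image of $\mu_X|_{I_j}$. The image measure of these $x$ has a bounded density. Also $p_j\in L^{m'}(\mathbb R)$ for $1/m'=1/2+1/(2\beta)$. Young's inequality with $1/m=1-1/(2\beta)$ bounds the integrated square of the contribution by $C\|\psi_\tau\|_{L^m(\mathbb R)}^2\le C\tau^{2/m}=C\tau^2/h$.

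(iii) Let $x,y\in I_j$, and put $\ell=|x-z_j|\vee h$. The divided difference $m(y)=(g(x)-g(y))/(x-y)$ is monotone in $y$, with $|m'|\ge c/2$. The integrand in (8) equals $\psi\big(m(y)(|x-y|\vee h)/\tau\big)$.

- Where $|x-y|\vee h\ge\ell/2$, it is at most $\psi(m(y)\ell/(2\tau))$.
- Elsewhere, $\ell=|x-z_j|$ and $|x-y|<\ell/2$, so $|m(y)|\ge c\ell/2$. The integrand is then at most $\psi(c\ell|x-y|/(2\tau))$.

Both bounds integrate in $y$ to at most $C\tau/\ell$. Finally, $\int_{I_j}\tau^2\ell^{-2}dx\le4\tau^2/h$.

*Step 4: $d=2$.* We first bound $p$. A small dyadic annulus of radius $\ell$ around a critical point $z_j$ can be covered by $O(1)$ squares of side $c'\ell$. On each square, some partial derivative has constant sign and modulus at least $c\ell$. By Fubini's theorem, the annulus contributes at most $C$ to $p$.

This contribution is supported within distance $C\ell^2$ of $g(z_j)$. If $z_j$ is a local extremum, it is also supported at distance at least $c\ell^2$ from $g(z_j)$. The region away from the critical points contributes a bounded density. Summing over the annuli,
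$$
p(t)\le C\Big(1+\sum_{z_j\text{ saddle}}\max\Big\{0,\ln\frac1{|t-g(z_j)|}\Big\}\Big).
$$
In particular, $\int p^3\le C$.

Saddle values lie strictly inside the range of $g$. So there are $u_1,\eta>0$ such that $U(x)_*\le u_1$ implies that $g(x)$ is at distance at least $2\eta$ from every saddle value. For such $x$, (8) gives $D(x)\le C\tau+\psi(\eta/\tau)\le C\tau$.

For $d=2$, we have $|\Phi(u)-\Phi(v)|^2\le C\min\{|u-v|^2/u_*,\,|u-v|\}$. The second bound holds because $\Phi$ is $1/2$-Hölder. The first follows from the mean value theorem if $|u-v|\le u_*/2$, and from the second otherwise. Therefore
$$
\|\Phi(\hat U)-\Phi(U)\|_2^2\le C\int_0^{u_1}\min\Big\{\frac{\tau^2}u,\tau\Big\}du+C\int(\psi_\tau*p)^2p .
$$
The first term is at most $C\tau^2\ln(1/h)$. By the inequalities of Hölder and Young, the second is at most $C\tau^2\int p^3\le C\tau^2$. ∎

### A.3 Proofs for Section 6

For $s\ge2$, the tilted function in (2) is linear with coefficients $b_i\in[\lambda/2,3\lambda/2]$. Thus $F_s(t)=t^d/(d!\prod_ib_i)$ for $0\le t\le\lambda/2$, and
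$$
Q_s(u)=\Big(d!\,u\prod_ib_i\Big)^{1/d}\qquad\text{for }0<u\le u_0=3^{-d}/d!. \tag{9}
$$

**Proof of Lemma 11.** Assume $\omega_j=0$. Let $g$ and $g^+=g+\tau\phi_j$ be the two tilted regression functions of group 1, with ranks $U$ and $U^+$. By (1),
$$
\bar f_1=w_1g+\sum_{s\ge2}w_sQ_s(U),
$$
and similarly for $\bar f_1^+$. Let $x\in G_j'$. If $g(y)\le g(x)$, then $g^+(y)\le g(x)+\tau=g^+(x)$. Hence
$$
U^+(x)-U(x)\ge\big|\{y\notin G_j:\ g(x)<g(y)\le g(x)+\tau\}\big|\ge0. \tag{10}
$$
This proves part 1.

For part 2, put $\ell=|x-z_a|$, and take $C_1=\max\{2\sqrt d,\sqrt{2/\lambda}\}$ and $\ell_0\le1/8$. Then $\tau\le\lambda\ell^2/2$, and the ball of radius $2\ell$ around $z_a$ lies in the cube. After subtracting a constant from $g$, we have $0\le g(y)-\lambda|y-z_a|^2\le\tau$ for all $y$. It follows that:

- $g(y)<g(x)$ when $|y-z_a|=\ell/2$;
- $g(y)>g(x)+\tau$ when $|y-z_a|\ge2\ell$;
- $|\nabla g(y)|\le4\lambda\ell+C\tau/h\le C\ell$ when $|y-z_a|\le2\ell$.

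So every ray from $z_a$ meets $\{g(x)<g\le g(x)+\tau\}$ in length at least $c\tau/\ell$, at radii between $\ell/2$ and $2\ell$. Rays making an obtuse angle with $x-z_a$ stay at distance at least $\ell>\sqrt d\,h$ from $x$, so they miss $G_j$. In polar coordinates, (10) gives $U^+(x)-U(x)\ge c\tau\ell^{d-2}$.

The second item also gives $U^+(x)\le C\ell^d$, which is at most $u_0$ if $\ell_0$ is small. By (9), $Q_s'\ge c\ell^{1-d}$ on $(0,U^+(x))$ for $s\ge2$. Multiplying the two bounds proves part 2. ∎

### A.4 Proofs for Section 3

**Proof of Theorem 1.** Apply Theorem 8 to each $(f_s(X^{(s)}),X^{(s)})$, with $\delta/M$ in place of $\delta$. By Lemma 4, the increments of $\vartheta_s$ are bounded by those of $\Phi\circ F_s$. The latter function has derivative $\Lambda\,p_s\,(F_s)_*^{1/d-1}$, which gives the local Lipschitz property and the upper bound. Since $Q_s$ is continuous, $Q_s\circ F_s$ is the identity on $\{0<F_s<1\}$, which gives the lower bound. The moments of order below $d$ are finite because $U_s$ is uniform. Letting $\delta\to0$ covers almost every tilt.

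For a tilt of $\mu^\circ$, we have $F_1(t)=c(t-t_0)^{d/2}$ just above the minimum value $t_0$. By (9), $\vartheta_1(t)=w_1t+c'\sqrt{t-t_0}$ there, with $c'>0$. Hence $\vartheta_1'\circ f_1\ge cU_1^{-1/d}$ when $U_1$ is small, and its $d$-th moment is infinite. ∎

**Proof of Theorem 2.** By (3), there is a $\theta$ satisfying the conditions of Proposition 6. Since $\theta>2/d$, on the event used for Theorem 1 we have $p_s\le K_0(F_s)_*^{1-\theta}$ for all $s$, with $K_0=K_0(d,B,M,\sigma,\delta,\theta)$. This event does not involve the estimators or the sample sizes. Combining Propositions 5 and 6, squaring, and summing with weights $w_s$ gives (4).

For sharpness, fix a tilt $a$ for which Lemma 11 holds with $\tau=h^2$ for all $1/h\in\mathbb N$. For small $h$, choose a cube $G_j$ whose points are at distance between $C_1h$ and $Ch$ from $z_a$. On the tilted reference instance, use the deterministic estimators $f_{n,1}=f_1+h^2\phi_j$ and $f_{n,s}=f_s$ for $s\ge2$. Their $L^q$ error is at most $h^{2+d/q}$.

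Apply Proposition 5 to the instance having these estimators as its regression functions. As the sample sizes grow, the output of Algorithm 1 converges in $L^2$ to that instance's fair Bayes-optimal regressor. By Lemma 11, this limit differs from $\bar f_1$ by at least $ch$ on $G_j'$. Thus (4) would imply $h^{1+d/r}\le Ch^{\rho(2+d/q)}$ for all small $h$. This is false when (3) is strictly reversed. ∎

**Proof of Theorem 3.** *Upper bounds.* For $d\ge3$, use (7) and Theorem 2 with $r=2$, $\rho=1$ and $q=7$. For $d\le2$, combine Propositions 5 and 7.

*Lower bounds.* Choose $\lambda$ so that the functions in (2) have Hölder norm at most $R/2$, and put $\sigma_0=\lambda/2$. Let $h=1/\lceil n^{1/(2\beta+d)}\rceil$ and $\tau=c_0h^\beta$. For small $c_0\le1$, every $\mu_\omega$ belongs to $\mathcal P_\beta$. Under any tilt, the sample laws for neighboring $\omega,\omega'$ have Kullback–Leibler divergence at most $3n\tau^2h^d/2\le3c_0^2/2$. So their total variation distance is at most $1/2$ for small $c_0$.

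Fix an algorithm. By Jensen's inequality, we may replace randomized predictions by their means. Fix a tilt for which Lemma 11 holds. Let $\gamma_j$ be the integral over $G_j'$ of the square of the best lower bound that the lemma provides, and put $\Gamma=\sum_j\gamma_j$.

Part 1 of the lemma gives $\Gamma\ge c\tau^2$. For $\beta>2$, part 2 also applies. Comparing the sum over cubes with an integral gives, for small $h$,
$$
\Gamma\ge c\tau^2\int_{2C_1h}^{\ell_0/2}\ell^{d-3}\,d\ell .
$$
In each of the three cases, $\Gamma$ is therefore at least a constant times the claimed rate, uniformly in the tilt.

Let $\pi_j(\omega)$ be the probability under $\mu_\omega^a$ that $\int_{G_j'}(\bar f_{n,1}-\bar f_1)^2\ge\gamma_j/4$. Suppose $\omega,\omega'$ differ only at $j$. By the triangle inequality, the two complementary events are disjoint, so $\pi_j(\omega)+\pi_j(\omega')\ge1/2$. Hence
$$
\Pi(\omega,a)=\Gamma^{-1}\sum_j\gamma_j\pi_j(\omega)\in[0,1]
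$$
has mean at least $1/4$ over uniform $\omega$. It follows that $\Pi\ge1/8$ for at least a fraction $1/7$ of the $\omega$.

This holds for almost every $a$. By Fubini's theorem, some fixed $\omega$ satisfies $\mathbb P_a\{\Pi(\omega,a)\ge1/8\}\ge1/7>\delta$. On this event,
$$
\mathrm{Err}(\bar f_n,\mu_\omega^a)\ge w_1\Gamma\,\Pi(\omega,a)/4\ge w_1\Gamma/32,
$$
which proves the lower bounds. ∎
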